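# Sharp Sample Size Threshold for Classifying Many Randomly Oriented, High-Dimensional Normal Populations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider classification among many $p$-variate populations whose covariance matrices differ and must be learned from $n$ observations per class, where $n$ ranges from one to a multiple of $p$. For non-spherical normal populations with bounded spectra, bounded signal-to-noise ratios and independent, uniformly random orientations, we find the sharp threshold, as $p\to\infty$, for the logarithm of the number of classes that can be told apart. It has a location part, a scale part and a shape part. The shape part is an integral of the Ledoit–Péché shrinkage function. A *spectral geometric classifier* attains the threshold without knowing any parameter, and does so also for non-normal data under a fourth-moment condition. Beyond the threshold, every rule, sequential or not, fails on almost all of the normal classes. For weak means and subexponentially many classes, we obtain the minimum sample size explicitly and give a two-stage procedure that comes arbitrarily close to it. For weak means and $\log k=o(p^{1/2})$, where $k\to\infty$ is the number of classes, we also find the minimax sample size over arbitrarily oriented normal populations.

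**Keywords:** Geometric classifier; HDLSS; Many classes; Nonlinear shrinkage; Sample size determination; Two-stage procedure.

**Subject Classifications:** 62H30; 62B10; 62L10.

## 1. INTRODUCTION

In genomics, speech recognition and image recognition, one often has to tell many groups apart from a few long vectors per group. In such high-dimension, low-sample-size (HDLSS) settings, a sample lies near a sphere determined by the mean vector and the trace of the covariance matrix (Hall et al., 2005). Aoshima and Yata (2011, 2015) turned this fact into the *geometric classifier*, which can separate classes whose means coincide. They combined it with Stein's (1945) two-stage sampling to keep each misclassification rate below a given level. Their sample sizes are sufficient for one classifier and a fixed number of classes. This leaves open how much information heteroscedasticity carries, and hence how many observations are really needed. We answer this question for a large number of randomly oriented classes.

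Let $\pi_1,\dots,\pi_k$ be $p$-variate populations, where $k$ may depend on $p$ in any way. The observations from $\pi_i$ are
$$x_{il}=O_i(\mu_i+\varepsilon_{il}),\qquad l=1,2,\dots,$$
where $O_i$ is an orthogonal matrix. The $\varepsilon_{il}$ are independent, and for each $i$ they are identically distributed with mean zero and covariance matrix $\Sigma_i$. Let $H_i$ be the empirical distribution of the eigenvalues of $\Sigma_i$, and put
$$s_i=\frac{\|\mu_i\|^2}{\operatorname{tr}(\Sigma_i)},\qquad v_i=\frac{p\operatorname{tr}(\Sigma_i^2)}{\{\operatorname{tr}(\Sigma_i)\}^2},\qquad \tau_i=\frac{\|\mu_i\|^2+\operatorname{tr}(\Sigma_i)}{p}.$$
We fix a constant $K\ge2$ and use the following assumptions.

**(A-i)** $\varepsilon_{i1}$ has a density, and $\operatorname{Var}(\varepsilon_{i1}^TA\varepsilon_{i1})\le K\operatorname{tr}\{(A\Sigma_i)^2\}$ for every symmetric matrix $A$.

**(A-ii)** The eigenvalues of $\Sigma_i$ lie in $[1/K,K]$, $\|\mu_i\|^2\le Kp$, and $v_i\ge1+1/K$.

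**(A-iii)** $O_1,\dots,O_k$ are unobserved, independent and uniformly (Haar) distributed, independently of the $\varepsilon_{il}$.

Let $x_0$ be a new observation. We write $P_i$ for probability when $x_0$ comes from $\pi_i$, and $e(i)$ for the probability of misclassifying it. Under (A-iii), these are averages over the orientations as well as the data.

**Remark 1.1.** (A-i) holds for normal populations. It also holds for the factor model of Aoshima and Yata (2015), given a density and uniformly bounded fourth moments. Assumption (A-iii) puts the classes in general position about a known origin, while leaving their sizes and spectra arbitrary. We drop it in Section 3.3.

With sample mean $\bar x_i$ and sample covariance matrix $S_i$ from $n_i$ observations, the geometric classifier minimizes
$$\frac{p\|x_0-\bar x_i\|^2}{\operatorname{tr}(S_i)}-\frac p{n_i}+p\log\operatorname{tr}(S_i).$$
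Its guarantees require a difference in means or traces. Aoshima and Yata (2019) studied more general quadratic rules, and Couillet and Benaych-Georges (2016) showed that kernel methods also respond to $\operatorname{tr}\{(\Sigma_i-\Sigma_j)^2\}$. Cai and Zhang (2021) and Wang et al. (2021) obtained optimality results for two heteroscedastic classes, mainly under sparsity. Abramovich and Pensky (2019) treated many normal classes with a common covariance matrix.

In information theory, Willems et al. (2003) found how many individuals can be identified from noisy templates with independent coordinates. Their result corresponds to the first term of (2.2) below. Nokleby et al. (2015) bounded the number of distinguishable random subspace classes when the subspaces are known. To our knowledge, no sharp threshold was available when the covariance matrices of the classes must be learned.

In Section 2, we compute the information that a sample carries about a new observation and derive the threshold. In Section 3, we turn to sample size determination. Section 4 gives examples. All proofs are in the Appendix.

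## 2. THE THRESHOLD FOR MULTICLASS CLASSIFICATION

### 2.1. Information in a Sample

Let $\phi(y)=y-1-\log y$. Let $H$ be a distribution on $[1/K,K]$ with mean $\bar\lambda$, and let $\gamma>0$. For $\operatorname{Im}z>0$, let $g(z)$ be the unique solution in the upper half-plane of
$$z=-\frac1g+\frac1\gamma\int\frac{\lambda}{1+\lambda g}\,dH(\lambda).$$
It is the Stieltjes transform of a distribution $\underline F$. The distribution $F=(1-\gamma)\delta_0+\gamma\underline F$ is the Marchenko–Pastur limit of the sample eigenvalues when $n/p\to\gamma$. The function $g$ extends continuously to $u>0$, where $\underline F$ has density $\operatorname{Im}g(u)/\pi$ (Silverstein and Choi, 1995).

Put $\xi(u)=1/\{u|g(u)|^2\}$ for $u>0$. If $F$ has an atom at zero, define $\xi(0)$ by $\int\xi\,dF=\bar\lambda$. This is the shrinkage function of Ledoit and Péché (2011). Define
$$\kappa(H,\gamma)=\frac1{2\gamma}\int\log\frac{\bar\lambda}{\xi(u)}\,dF(u),\qquad \kappa(H,0)=\frac12\,\phi\Big(\bar\lambda^{-2}\!\int\lambda^2\,dH\Big).\tag{2.1}$$
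We show in the Appendix that $\kappa$ is jointly continuous, including at $\gamma=0$. Let
$$I_i(n)=\frac p2\log\frac{(1+s_i)(1+ns_i)}{1+(n+1)s_i}+n\,\kappa(H_i,n/p).\tag{2.2}$$
The first term is due to location and the second to shape. When $n=o(p)$, the second term is asymptotic to $n\phi(v_i)/2$.

We now give a statistic that extracts this information. From $n$ observations of $\pi_i$, split $\mathbb R^p$ into orthogonal blocks as follows.

1. The first block is the line through $\bar x_i$. Let $P_0$ be the projection on it.
2. The matrix $\hat S=n^{-1}\sum_l(I_p-P_0)x_{il}x_{il}^T(I_p-P_0)$ has, almost surely, $r=\min(n,p)-1$ distinct positive eigenvalues. Order the corresponding eigenvectors by eigenvalue and divide them into consecutive groups of size $\lceil r^{1/2}\rceil$, the last group possibly smaller. Each group spans a block.
3. If $n<p$, the last block is the orthogonal complement of the sample.

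Suppose there are $B$ blocks, with projections $P_b$ and dimensions $d_b$. Note that $B\le n^{1/2}+3$. Put
$$\ell_i(x)=\frac12\sum_bd_b\log\frac{\|x\|^2/p}{\|P_bx\|^2/d_b},\qquad L_i(x)=\ell_i(x)-B\log\Big\{2e\Big(1+\frac{\ell_i(x)}B\Big)\Big\}.\tag{2.3}$$
Here $2\ell_i$ is Bartlett's (1937) statistic for equality of variances across the blocks.

For a normal population under (A-iii), let $f_i(\cdot\mid X_i)$ be the conditional density of $x_0\in\pi_i$ given $X_i=(x_{i1},\dots,x_{in})$. Let $q_\tau$ be the density of $N_p(0,\tau I_p)$, and put
$$J_i=\log\frac{f_i(x_0\mid X_i)}{q_{\tau_i}(x_0)}.$$
This is the log-likelihood ratio available to someone who knows $\mu_i$ and $\Sigma_i$ but not $O_i$.

**Theorem 2.1.** *Assume (A-i) to (A-iii). For every $\eta\in(0,1)$ there are $M$ and $p_0$, depending only on $K$ and $\eta$, such that for $p\ge p_0$ and $1\le n\le Kp$:*

*(a)* $P_i\{L_i(x_0)\ge(1-\eta)I_i(n)-M\}\ge1-\eta$;

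*(b) if $\pi_i$ is normal,* $P_i\{J_i\le(1+\eta)I_i(n)+M\}\ge1-\eta$.

**Remark 2.1.** The density $f_i$ is a ratio of two spherical integrals. When $n$ is of order $p$, their logarithms are of order $p^2$ (Guionnet and Zeitouni, 2002), whereas $J_i$ is of order $p$. We do not evaluate the integrals. We show that their logarithm is Lipschitz in the partial sums of the eigenvalues, so that $\log f_i(x\mid X_i)$ depends, up to $o(p)$, only on a coarse spectral profile of $x$. In particular, for a normal population with $H_i\to H$ and $n/p\to\gamma>0$, the proof gives
$$E\{-\log f_i(x_0\mid X_i)\}=\frac p2\int\log(2\pi e\,\xi)\,dF+o(p).$$
Thus the best predictive density has, to first order, the entropy of a normal law with the Ledoit–Péché eigenvalues.

### 2.2. Consistency of the Spectral Geometric Classifier

Take $n_j$ observations from $\pi_j$. Let $\hat\tau_j=\sum_l\|x_{jl}\|^2/(n_jp)$ and $\hat\tau_0=\|x_0\|^2/p$. The *spectral geometric classifier (SGC)* assigns $x_0$ to a class that maximizes
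$$W_j(x_0)=L_j(x_0)-\log\{1+p(\hat\tau_j/\hat\tau_0-1)^2\}.\tag{2.4}$$
It needs one singular value decomposition per class. Class-wise principal subspaces are classical in pattern recognition (Wold, 1976). The use of a parameter-free score in place of a likelihood follows universal decoding (Csiszár and Körner, 2011).

Differences in scale reduce the number of classes that compete with $\pi_i$. We measure this number by
$$k_i=\sum_{j=1}^k\frac1{1+p(\tau_j/\tau_i-1)^2}.$$
Note that $k_i=k$ when all $\tau_j$ are equal.

**Theorem 2.2.** *Assume (A-i) to (A-iii) and $1\le n_j\le Kp$ for all $j$. For every $\eta\in(0,1)$ there are $M$ and $p_0$, depending only on $K$ and $\eta$, such that for $p\ge p_0$ the SGC satisfies*
$$e(i)\le\eta\quad\text{whenever}\quad(1-\eta)I_i(n_i)\ge\log k_i+M.$$

### 2.3. Strong Converse

By a *procedure* we mean any sampling scheme followed by any classification rule. It may be sequential and randomized, and it may know all $\mu_j$ and $\Sigma_j$. Let $N_i$ be the number of observations it takes from $\pi_i$.

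**Theorem 2.3.** *Assume (A-ii) and (A-iii), with normal populations. For every $\eta\in(0,1)$ there are $M$ and $p_0$, depending only on $K$ and $\eta$, with the following property. Let $p\ge p_0$ and $1\le n_i\le Kp$, and let $\mathcal B=\{i:(1+\eta)I_i(n_i)\le\log k_i-M\}$. Then every procedure satisfies*
$$\frac1k\sum_{i\in\mathcal B}P_i(x_0\text{ is assigned to }\pi_i,\ N_i\le n_i)\le\eta.$$

The average over classes cannot be avoided, since a rule may always favor a few classes. For classes that differ only in orientation, Theorems 2.2 and 2.3 immediately give the following result.

**Corollary 2.1.** *Assume (A-ii) and (A-iii), with normal populations sharing one pair $(\mu,\Sigma)$ and one sample size $n\le Kp$. Let $p,k\to\infty$. The smallest attainable value of $k^{-1}\sum_ie(i)$ tends to $0$ if $\limsup\{\log k/I_1(n)\}<1$, and to $1$ if $\liminf\{\log k/I_1(n)\}>1$.*

**Remark 2.2.** The converse is proved only for normal populations. Together with Theorem 2.2, it shows that they are least favorable under (A-i), to first order.

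## 3. SAMPLE SIZE DETERMINATION FOR MANY CLASSES

### 3.1. The Minimum Sample Size

The threshold can be solved for $n$ in the HDLSS setting with weak means. We assume the following as $p\to\infty$.

**(A-iv)** $\min_ik_i\to\infty$, $\log k=o(p)$, $\max_ips_i^2\le K$, and $\max_is_i\log k\to0$.

Let
$$n_i^*=\frac{2\log k_i}{ps_i^2+v_i-1-\log v_i}.\tag{3.1}$$

**Corollary 3.1.** *Assume (A-i) to (A-iv), and fix $\eta\in(0,1)$. With $n_i=\lceil(1+\eta)n_i^*\rceil$, the SGC has $\max_ie(i)\to0$. If the populations are normal, every procedure satisfies*
$$\frac1k\sum_{i=1}^kP_i\{x_0\text{ is assigned to }\pi_i,\ N_i\le(1-\eta)n_i^*\}\to0.$$

**Remark 3.1.** Suppose that the classes share one pair $(\mu,\Sigma)$, so that the squared distance between two means is about $2\|\mu\|^2$. Formula (3.2) of Aoshima and Yata (2015), derived for fixed $k$, then behaves like $4v\log k/(ps^2)$ for large $k$. This exceeds (3.1) by the factor $2v\{1+\phi(v)/(ps^2)\}$, which is unbounded as the means approach each other.

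### 3.2. Two-Stage Procedure

Fix $\eta\in(0,1)$. Choose an integer $m\ge2$ with $m\to\infty$ and $m=o(\min_i\log k_i)$.

1. Take $2m$ pilot observations from each class. Let $\tilde\tau_i$ be the average of $\|x_{il}\|^2/p$ over the pilot sample, and compute $\hat k_i$ as $k_i$ with $\tilde\tau_j$ in place of $\tau_j$. Let $\hat a_i$ and $\hat v_i$ be the sample mean and variance of $x_{i,2l-1}^Tx_{i,2l}/(p^{1/2}\tilde\tau_i)$, $l=1,\dots,m$. Put
$$\hat n_i=\min\Big\{p,\ \Big\lceil\frac{2(1+\eta)\log\hat k_i}{\hat a_i^2+\phi(\hat v_i)}\Big\rceil\Big\}.$$
2. Take $\hat n_i$ new observations from $\pi_i$, and apply the SGC to the new observations. The total sample size is $N_i=2m+\hat n_i$.

**Theorem 3.1.** *Under (A-i) to (A-iv), this procedure has $\max_ie(i)\to0$, and $N_i/n_i^*\to1+\eta$ in probability, uniformly in $i$.*

By Corollary 3.1, for normal populations no procedure with vanishing error rates can reduce $n_i^*$ by a fixed proportion on a non-vanishing fraction of the classes, however many stages it uses.

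### 3.3. Arbitrary Orientations

We now drop (A-iii) and let $\pi_i=N_p(\mu_i,\Sigma_i)$ be fixed and unknown. Put $a_{ij}=\mu_i^T\mu_j/p^{1/2}$, $b_{ij}=\operatorname{tr}(\Sigma_i\Sigma_j)/p$ and
$$D_{ij}=\frac12\Big\{\frac{(a_{jj}-a_{ij})^2}{b_{ij}}+\phi\Big(\frac{b_{jj}}{b_{ij}}\Big)\Big\}.$$
Let $\Theta(D)$ be the set of configurations in which all eigenvalues lie in $[1/K,K]$, all $\|\mu_i\|^2\le Kp^{1/2}$, and $D_{ij}\ge D$ for all $i\ne j$.

**Theorem 3.2.** *Fix $\alpha\in(0,1)$ and $D\in(0,K^2/2)$. Let $p,k\to\infty$ with $\log k=o(p^{1/2})$. The smallest common sample size for which some classifier has $\max_ie(i)\le\alpha$ throughout $\Theta(D)$ is $\{1+o(1)\}(\log k)/D$.*

## 4. EXAMPLES

First, let $\mu_i=0$ and $\Sigma_i=(r^{|a-b|})_{a,b}$ with $0<r<1$, under (A-iii). All classes have the same mean and the same trace, so the separation used for the geometric classifier is zero for every pair. Here $v_i\to(1+r^2)/(1-r^2)$. For $k\to\infty$ with $\log k=o(p)$, the minimum sample size is about $12.8\log k$ when $r=0.5$, and about $0.98\log k$ when $r=0.8$.

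Next, multiply these covariance matrices by factors evenly spaced in $[1,2]$, and let $k=\lceil p^a\rceil$ with $a>1/2$. Then $k_i$ is of order $p^{a-1/2}$. Scale differences therefore save the fraction $1/(2a)$ of the observations, which is one half when $k=p$.

These values are first-order limits. We have not studied their accuracy in finite samples.

## A. APPENDIX

Until the end of the proof of Theorem 2.1, we consider one population and omit $i$. We put $\bar\lambda=\operatorname{tr}(\Sigma)/p$ and write $h$ for differential entropy. The letters $c$ and $C$ denote positive constants that do not depend on $p$, $n$ or $k$. The lemmas do not use the condition $v\ge1+1/K$.

**Lemma A.1.** *Fix the sample. If $x/\|x\|$ is uniform on the sphere, then $P\{L(x)\ge y\}\le e^{-y}$ for all $y$.*

*Proof.* We may take $x\sim N_p(0,I_p)$. The variables $U_b=(d_b/2)\phi(\|P_bx\|^2/d_b)$ are independent, and
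$$\sum_bU_b=\ell(x)+(p/2)\phi(\|x\|^2/p)\ge\ell(x).$$
The Chernoff bounds for the two tails of a chi-square variable give $P(U_b\ge t)\le2e^{-t}$. Hence $Ee^{\theta U_b}\le2/(1-\theta)$ for $0\le\theta<1$. Taking $\theta=t/(B+t)$ gives
$$P\{\ell(x)\ge t\}\le\{2e(1+t/B)\}^Be^{-t},\qquad t\ge0.$$
The function $t-B\log\{2e(1+t/B)\}$ is continuous and strictly increasing on $[0,\infty)$, and it is negative at zero. The result follows. □

In Lemmas A.2 and A.4, we let $p\to\infty$ and $n/p\to\gamma\in(0,\infty)$, and we suppose that the eigenvalue distribution of $\Sigma$ tends to $H$. The next lemma is due to Ledoit and Péché (2011) under other assumptions.

**Lemma A.2.** *Assume (A-i). Let $S$ be $n^{-1}\sum_l\varepsilon_l\varepsilon_l^T$, or a nonnegative definite matrix differing from it by a matrix of bounded rank. Let $(u_j,h_j)$ be its eigenvalues and orthonormal eigenvectors. Then, weakly in probability,*
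$$F_p=\frac1p\sum_j\delta_{u_j}\to F,\qquad G_p=\frac1p\sum_j(h_j^T\Sigma h_j)\delta_{u_j}\to G,$$
*where $dG=\xi\,dF$ and $1/K\le\xi\le K$ almost everywhere under $F$.*

*Proof.* For $a>0$, a perturbation of bounded rank changes $(S+aI_p)^{-1}$ by a matrix of bounded rank and norm at most $1/a$. It therefore suffices to treat $S=n^{-1}\sum_l\varepsilon_l\varepsilon_l^T$. Theorem 1.1 of Bai and Zhou (2008) states that $F_p\to F$ for independent columns with common covariance $\Sigma$ of bounded norm, provided $\operatorname{Var}(\varepsilon_l^TA\varepsilon_l)=o(p^2)$ for matrices $A$ of bounded norm. This condition follows from (A-i).

Let $t_l=n^{-1}\varepsilon_l^T(S-n^{-1}\varepsilon_l\varepsilon_l^T+aI_p)^{-1}\varepsilon_l$ and $t=n^{-1}\operatorname{tr}\{\Sigma(S+aI_p)^{-1}\}$. By (A-i) and the rank bound, $E|t_l-t|\to0$. The Sherman–Morrison formula gives
$$\frac1n\sum_l\frac{t_l}{1+t_l}=\frac1n\operatorname{tr}\{S(S+aI_p)^{-1}\}\to1-ag(-a).$$
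Thus $t\to1/\{ag(-a)\}-1$. Since $F_p/K\le G_p\le KF_p$, the measures $G_p$ converge to a measure $G$ with $F/K\le G\le KF$. Its mass is $\int\lambda\,dH$, and its Stieltjes transform is $-\gamma[1+1/\{zg(z)\}]$. Stieltjes inversion gives $dG/dF=\xi$ on $(0,\infty)$, and the total mass determines the value at zero. □

**Lemma A.3.** *For symmetric $A$, let $\Psi(A)=\log E\exp\{-\operatorname{tr}(\Sigma^{-1}O^TAO)/2\}$, where $O$ is Haar distributed. Then*
$$|\Psi(A)-\Psi(A')|\le K\sup_t\big|\operatorname{tr}(A-tI_p)_+-\operatorname{tr}(A'-tI_p)_+\big|.$$

*Proof.* As a function of the eigenvalues, $\Psi$ is smooth, symmetric and convex, with partial derivatives in $[-K/2,0]$. By symmetry and convexity, the partial derivatives are nonincreasing in $j$ on the cone $u_1\ge\dots\ge u_p$. Let $u$ and $u'$ be the eigenvalues of $A$ and $A'$ in this order. The mean value theorem gives
$$\Psi(A)-\Psi(A')=\sum_j\psi_j(u_j-u_j'),\qquad0\ge\psi_1\ge\dots\ge\psi_p\ge-K/2.$$
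By summation by parts, this is at most $K\max_m|\sum_{j\le m}(u_j-u_j')|$ in absolute value. Finally, $\sum_{j\le m}u_j=\min_t\{mt+\operatorname{tr}(A-tI_p)_+\}$, and likewise for $A'$. □

**Lemma A.4.** *For a normal population with Haar orientation and $\|\mu\|^2\le Kp$,*
$$h(x_0\mid X)\ge\frac p2\int\log(2\pi e\,\xi)\,dF-o(p).$$

*Proof.* First let $\mu=0$, and put $S=XX^T/n$. The joint density of the sample is a constant times $\exp\Psi(XX^T)$. Hence
$$\log f(x\mid X)=\Psi(nS+xx^T)+\text{a function of }X.\tag{A.1}$$

We compare $x_0$ with a conditionally normal vector. Order the eigenvalues of $S$ increasingly, and choose corresponding eigenvectors $h_j$ as functions of $X$. Put
$$\xi_j=p\int_{(j-1)/p}^{j/p}\xi(F^{-1}(t))\,dt,\qquad\Xi=\sum_j\xi_jh_jh_j^T.$$
Given $X$, draw $x'\sim N_p(0,\Xi)$. By Lemma A.2, for every $a>0$,
$$\frac1p\operatorname{tr}\{\Xi(S+aI_p)^{-1}\}=\int_0^1\frac{\xi(F^{-1}(t))}{F_p^{-1}(t)+a}\,dt\to\int\frac{dG(u)}{u+a}.$$
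Lemma A.2 and Chebyshev's inequality now show that $n^{-1}x^T(S+aI_p)^{-1}x$ has the same limit in probability for $x=x_0$ and $x=x'$.

Let $\zeta_x(u)$ be the number of eigenvalues of $S+xx^T/n$ above $u$, minus the corresponding number for $S$. This is Krein's (1953) spectral shift function. By interlacing, $0\le\zeta_x\le1$. Moreover,
$$\int\frac{\zeta_x(u)}{u+a}\,du=\log\frac{\det(S+xx^T/n+aI_p)}{\det(S+aI_p)}=\log\Big\{1+\frac{x^T(S+aI_p)^{-1}x}n\Big\},$$
$$\int_t^\infty\zeta_x(u)\,du=\operatorname{tr}(S+xx^T/n-tI_p)_+-\operatorname{tr}(S-tI_p)_+.$$
With probability tending to one, $\zeta_{x_0}$ and $\zeta_{x'}$ vanish outside a fixed interval $[0,C]$. The functions $1/(u+a)$, $a>0$, span a dense subspace of $L^1[0,C]$, and the indicators of $[t,C]$ form a compact subset of that space. The first identity therefore gives
$$\sup_t\Big|\int_t^\infty(\zeta_{x_0}-\zeta_{x'})\,du\Big|\to0\quad\text{in probability}.$$
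The supremum is at most $(\|x_0\|^2+\|x'\|^2)/n$, which is bounded in $L^2$, so it also tends to zero in mean. By the second identity, (A.1) and Lemma A.3,
$$h(x_0\mid X)=-E\log f(x'\mid X)+o(p)\ge h(x'\mid X)+o(p).$$
The last step is Gibbs' inequality. Since $\sum_j\log\xi_j\ge p\int\log\xi\,dF$ by Jensen's inequality, the lemma holds for $\mu=0$.

For general $\mu$, let $\mathsf h_n$ be the joint entropy of $n$ observations, and let $\mathsf h_n^0$ be its value when $\mu=0$. By exchangeability, both sequences have nonincreasing increments. A Helmert transformation shows that $\mathsf h_n-\mathsf h_{n-1}^0$ is the conditional entropy of $n^{1/2}\bar x$ given the $n-1$ contrasts. This lies between $(p/2)\log(2\pi e/K)$ and $(p/2)\log\{2\pi e(n+1)K\}$. With $m=\lceil p^{1/2}\rceil$, it follows that
$$\mathsf h_{n+1}-\mathsf h_n\ge\frac{\mathsf h_{n+m}-\mathsf h_n}m\ge\frac{\mathsf h^0_{n+m-1}-\mathsf h^0_{n-1}}m-o(p)\ge\mathsf h^0_{n+m}-\mathsf h^0_{n+m-1}-o(p).$$
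Since $(n+m-1)/p\to\gamma$, the case $\mu=0$ applies. □

*Proof of Theorem 2.1.* We argue along an arbitrary sequence of models with $p\to\infty$. Passing to a subsequence, we may assume that the eigenvalue distribution tends to $H$, that $n/p\to\gamma\in[0,K]$, that $s$ converges, and that $n$ is bounded or tends to infinity. Put
$$\rho=\frac{ns^2}{(1+s)(1+ns)},\qquad I^\circ=-\frac p2\log(1-\rho)+n\kappa(H,\gamma).$$
The first term of $I^\circ$ equals that of (2.2), and $\rho$ is bounded away from one. We write $R$ for any random variable such that $\{|R|-\delta(I^\circ+n)\}_+=O_P(1)$ for every $\delta>0$. In Steps 1 to 4 we prove, without using $v\ge1+1/K$, that
$$L(x_0)\ge I^\circ+R,\qquad\text{and}\qquad J\le I^\circ+R\ \text{ for a normal population}.\tag{A.2}$$

Rotation-invariant quantities may be computed with $O=I_p$. For a projection $\Pi$ determined by the sample, (A-i) gives
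$$\|\Pi x_0\|^2=\|\Pi\mu\|^2+\operatorname{tr}(\Pi\Sigma)+O_P\{\|\Pi\mu\|+(\operatorname{tr}\Pi)^{1/2}\}.\tag{A.3}$$
In particular, $\|x_0\|^2=p\tau+O_P(p^{1/2})$. For each $\delta>0$ we have $L\ge(1-\delta)\ell-C_\delta B$, and $B=O(n^{1/2})$. Thus it suffices to bound $\ell$ from below. By the log-sum inequality, merging blocks cannot increase $\ell$.

*Step 1: the bound for $L$ when $\gamma=0$.* Chebyshev's inequality gives $\|\bar x\|^2=\{\|\mu\|^2+\operatorname{tr}(\Sigma)/n\}\{1+o_P(1)\}$ and $\mu^T\bar x=\|\mu\|^2+O_P(\|\mu\|)$. Hence
$$\|P_0\mu\|^2=p\tau\rho+R,\qquad\|P_0x_0\|^2=p\tau\rho+R.\tag{A.4}$$
Let $\mathcal E=(\varepsilon_1,\dots,\varepsilon_n)$, and let $P$ and $P_{\mathcal E}$ project on the column spaces of $X$ and $\mathcal E$. In Frobenius norm,
$$\|P_{\mathcal E}-\mathcal E\mathcal E^T/\operatorname{tr}(\Sigma)\|_F=\|I_n-\mathcal E^T\mathcal E/\operatorname{tr}(\Sigma)\|_F=O_P(n/p^{1/2}).$$
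The matrix on the left has rank at most $n$, so its nuclear norm is $o_P(n)$. Also, $\operatorname{tr}(\Sigma\mathcal E\mathcal E^T)/\operatorname{tr}(\Sigma)=nv\bar\lambda+o_P(n)$. The two column spaces share a subspace of dimension $n-1$. Therefore
$$\operatorname{tr}(P\Sigma)=nv\bar\lambda+o_P(n)+O(1).\tag{A.5}$$

Merge the blocks into $P_0$, $P-P_0$ and $I_p-P$, omitting the second if $n=1$. With $y_b=p\|P_bx_0\|^2/(d_b\|x_0\|^2)$ for the merged blocks,
$$2\ell(x_0)\ge\phi(y_0)+(n-1)\phi(y_1)+(p-n)\phi(y_2).$$
All three terms are nonnegative. By (A.4) and $\phi(y)\ge y-1-y^{1/2}$, we have $\phi(y_0)\ge p\rho+R$.

If $s\to0$, then $2I^\circ=p\rho+n\phi(v)+R$. When $n\to\infty$, (A.3) and (A.5) give $y_1\ge v-o_P(1)$. Since $v\ge1$, it follows that $\phi(y_1)\ge\phi(v)-o_P(1)$. When $n$ is bounded, $n\phi(v)=R$.

If $\lim s>0$, then $I^\circ$ is of order $p$ and $n=o(p)$. Also $y_2\le1-\rho+o_P(1)$, so $(p-n)\phi(y_2)\ge p\phi(1-\rho)-o_P(p)$. Now $\rho+\phi(1-\rho)=-\log(1-\rho)$. This proves the bound in both cases.

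*Step 2: the bound for $J$ when $\gamma=0$.* Let $Y$ be the matrix of $n-1$ Helmert contrasts. Its columns are independent $N_p(0,\Sigma)$ vectors, independent of $\bar x$. Bernstein's inequality on a $1/4$-net of at most $9^n$ unit vectors shows that
$$Y^TY/\operatorname{tr}(\Sigma)-I_{n-1}\quad\text{and}\quad Y^T\Sigma Y/\operatorname{tr}(\Sigma^2)-I_{n-1}$$
are $o_P(1)$ in operator norm. Let $U$ be an orthonormal basis of the column space of $X$. Adding one direction to the column space of $Y$ changes the log-determinant of the compression of $\Sigma$ by $O(1)$. Thus
$$\log\det(U^T\Sigma U)=n\log(v\bar\lambda)+R.\tag{A.6}$$

Let $P_Y$ project on the column space of $Y$. Then $\|P_Y\mu\|^2=O_P(ns)$. This is a term $R$, since either $s\to0$ or $I^\circ$ is of order $p$. Also $\|P_Y\bar x\|^2=O_P(ns+1)=o_P(\|\bar x\|^2)$. The range of $P-P_Y$ is spanned by $\bar x-P_Y\bar x$, so
$$\|P_0\mu\|^2\le\|P\mu\|^2\le\|P_Y\mu\|^2+\{1+o_P(1)\}(\|P_0\mu\|+\|P_Y\mu\|)^2.$$
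Together with (A.3) to (A.5), this gives
$$\|Px_0\|^2=p\tau\rho+nv\bar\lambda+R.\tag{A.7}$$

Now reveal the unrotated sample. That is, let $Z=(X,O^TX)$, and define $J'$ as $J$ with $f(\cdot\mid Z)$ in place of $f(\cdot\mid X)$. Since $Ee^{J-J'}\le1$, we have $J\le J'+O_P(1)$. Given $Z$, the matrix $O$ is known on the span of the unrotated sample and is uniform on its complement. Hence $J'$ is the log-likelihood ratio of $N_p(\mu,\Sigma)$ to $N_p(0,\tau I_p)$ based on the unrotated statistics $U^Tx_0$ and $V=\|x_0-Px_0\|^2$.

Put $d=p-n$ and $w=V/(d\tau)$. Given the sample and $U^Tx_0$, the vector $x_0-Px_0$ is normal in $d$ dimensions, with covariance eigenvalues at least $1/K$. The characteristic function of $V$ is then bounded in modulus by $(1+4t^2/K^2)^{-d/4}$, so its density is at most $Cd^{-1/2}$. By Stirling's formula, the density of $\tau\chi_d^2$ at $V$ is at least $cd^{1/2}V^{-1}\exp\{-d\phi(w)/2\}$. Therefore
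$$2J'\le n\log\tau-\log\det(U^T\Sigma U)+\frac{\|Px_0\|^2}\tau-\chi_n^2+d\phi(w)+2\log w+O(1),$$
where $\chi_n^2=n+R$ is the Mahalanobis term of $U^Tx_0$. By (A.6) and (A.7),
$$2J'\le p\rho+n\phi\{v/(1+s)\}+d\phi(w)+R.$$

If $s\to0$, then $(I^\circ+n)/p\to0$ and $w-1=O_P\{(I^\circ+n)/p+p^{-1/2}\}$, so $d\phi(w)=R$. If $\lim s>0$, then $w=1-\rho+o_P(1)$, and the right side is $-p\log(1-\rho)+o_P(p)$. In both cases $J\le I^\circ+R$.

*Step 3: the bound for $L$ when $\gamma>0$.* Here $I^\circ=(p/2)\log(1+s)+p\gamma\kappa(H,\gamma)+o(p)$. Lemma A.2 applies to $\hat S$, and $\|(I_p-P_0)\mu\|\le\|\bar x-\mu\|=O_P(1)$.

Partition $[0,\infty)$ into finitely many intervals $A_j$ with positive cut points and $F(A_j)>0$. Merge the blocks other than $P_0$ according to the interval containing their largest eigenvalue of $\hat S$. Each merged projection $\Pi_j$ differs from the spectral projection of $\hat S$ on $A_j$ by $O(p^{1/2})$ eigenvectors. By Lemma A.2 and (A.3),
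$$\operatorname{tr}(\Pi_j)/p\to F(A_j),\qquad\|\Pi_jx_0\|^2/p\to G(A_j).$$
The block $P_0$ contributes at least $-(\log p)/2$ to $\ell$. Thus
$$\frac{2\ell(x_0)}p\ge\log(1+s)+\sum_jF(A_j)\log\frac{\bar\lambda F(A_j)}{G(A_j)}-o_P(1).$$
As the partition is refined, the limit of the sum tends to $2\gamma\kappa(H,\gamma)$ by bounded martingale convergence.

*Step 4: the bound for $J$ when $\gamma>0$.* The joint law of $(X,x_0)$ has density $e^J$ with respect to the law under which $x_0\sim q_\tau$ is independent of $X$. By Lemma A.1, for constants $y$ and $t$,
$$P\{L(x_0)\ge y+t,\ J\le y\}\le e^{-t},\qquad P(J\le-t)\le e^{-t}.\tag{A.8}$$
With Step 3, these give $E(I^\circ-J)_+=o(p)$. On the other hand, Lemma A.4 gives
$$EJ=(p/2)\log(2\pi e\tau)-h(x_0\mid X)\le I^\circ+o(p).$$
Hence $E|J-I^\circ|=o(p)$. This completes the proof of (A.2).

*Step 5: continuity and positivity of $\kappa$.* Consider normal populations with $\mu=0$ and $n\to\infty$. By (A.2) and (A.8), which holds for every $n$ and $p$, we have $L(x_0)/n\to\kappa(H,\gamma)$ in probability along every sequence with limits $H$ and $\gamma\ge0$.

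Let $(H^{(j)},\gamma_j)\to(H,\gamma)$. For each $j$, choose such a model with $n,p\ge j$ whose eigenvalue distribution and ratio $n/p$ are within $1/j$ of $(H^{(j)},\gamma_j)$. We may choose it so that $L(x_0)/n$ is within $1/j$ of $\kappa(H^{(j)},\gamma_j)$ with probability at least $1-1/j$. These models have limits $(H,\gamma)$. Therefore $\kappa(H^{(j)},\gamma_j)\to\kappa(H,\gamma)$, and $\kappa$ is continuous. In particular, $I(n)-I^\circ=o(n)$ along our original sequence.

Finally, $\kappa(H,\gamma)>0$ unless $H$ is a point mass. This is clear for $\gamma=0$. For $\gamma>0$, Jensen's inequality shows that $\kappa(H,\gamma)=0$ forces $G=(\int\lambda\,dH)F$. The first moments of $G$ and $F$ are $\int\lambda^2dH$ and $\int\lambda\,dH$, being the limits of $\operatorname{tr}(\Sigma S)/p$ and $\operatorname{tr}(S)/p$ for normal data. So $H$ would have variance zero.

Under (A-ii), it follows that $n=O\{I(n)\}$. Thus (A.2) shows that $\{(1-\eta)I(n)-L(x_0)\}_+$ and, in the normal case, $\{J-(1+\eta)I(n)\}_+$ are $O_P(1)$. If no uniform $M$ and $p_0$ existed, a sequence of counterexamples with $M,p\to\infty$ would contradict this. □

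In the remaining proofs we use $\omega(a)=1/(1+a^2)$, which satisfies
$$\frac{\omega(a)}{2(1+b^2)}\le\omega(a+b)\le2(1+b^2)\omega(a).\tag{A.9}$$
Put $\omega_{ij}=\omega\{p^{1/2}(\tau_j-\tau_i)\}$. Since $\tau_i\in[1/K,2K]$, we have $ck_i\le\sum_j\omega_{ij}\le Ck_i$.

*Proof of Theorem 2.2.* Let $x_0\in\pi_i$. By (A-i), $pE(\hat\tau_j-\tau_j)^2\le C$ and $pE(\hat\tau_0-\tau_i)^2\le C$. By Theorem 2.1(a), there is $M_1$ such that, for large $p$, the events
$$A_0=\{p^{1/2}|\hat\tau_0-\tau_i|\le M_1\},\qquad\{W_i(x_0)\ge y\},\quad y=(1-\eta)I_i(n_i)-M_1,$$
hold together with probability at least $1-\eta/2$.

For $j\ne i$, condition on $x_0$ and the unrotated sample of $\pi_j$. This fixes $\hat\tau_j$, and the direction of $O_j^Tx_0$ remains uniform. Lemma A.1 and (A.9) give
$$P_i\{W_j(x_0)\ge y,\ A_0\}\le e^{-y}E\Big[\frac{1_{A_0}}{1+p(\hat\tau_j/\hat\tau_0-1)^2}\Big]\le C(1+M_1^2)e^{-y}\omega_{ij}.$$
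The sum over $j$ is at most $C(1+M_1^2)e^{M_1-M}$, which is below $\eta/2$ for large $M$. □

*Proof of Theorem 2.3.* We use a change of measure of the type in Verdú and Han (1994). Let $\delta=\eta/6$. Put class $i$ in bin $b\in\mathbb Z$ if $b-1<p^{1/2}\tau_i\le b$. Let $m_b$ be the number of classes in bin $b$, and let $\tilde m_b=\sum_{b'}m_{b'}\omega(b-b')$. Then $\sum_b\tilde m_b\le4k$, so the bins with $m_b\le\delta\tilde m_b$ contain at most $4\delta k$ classes in all.

Fix one of the other bins. For its classes, $k_i\le C\tilde m_b\le Cm_b/\delta$. Let $Q$ be the law under which $x_0\sim N_p(0,bp^{-1/2}I_p)$ is independent of all training data. Define $J_i'$ as $J_i$ for $n=n_i$, with this normal density in the denominator. Since $|bp^{-1/2}-\tau_i|\le p^{-1/2}$ and $\|x_0\|^2=p\tau_i+O_P(p^{1/2})$, we have $J_i'-J_i=O_P(1)$ uniformly. By Theorem 2.1(b), there is $M_1$, depending only on $K$ and $\eta$, such that
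$$P_i(J_i'>\log k_i-M+M_1)\le\delta\qquad\text{for }i\in\mathcal B\text{ in the bin}.$$

Let $A_i$ be the event that $x_0$ is assigned to $\pi_i$ and $N_i\le n_i$. It is determined by $x_0$, the first $n_i$ observations from $\pi_i$, the observation sequences of the other classes, and the randomization. The law of these variables under $P_i$ has density $e^{J_i'}$ with respect to their law under $Q$. Hence
$$P_i(A_i)\le\delta+e^{M_1-M}(Cm_b/\delta)\,Q(A_i).$$
The events $A_i$ are disjoint. For large $M$, the sum over the classes of $\mathcal B$ in the bin is therefore at most $2\delta m_b$. Adding over all bins gives the bound $6\delta k=\eta k$. □

*Proof of Corollary 3.1.* Under (A-ii) and (A-iv), $n_i^*$ is of order $\log k_i$, uniformly in $i$. For $1\le n\le C\log k$, we have $n/p\to0$ and $ns_i\to0$. By (2.2) and the continuity of $\kappa$,
$$I_i(n)=\{1+o(1)\}\,n\{ps_i^2+\phi(v_i)\}/2\tag{A.10}$$
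uniformly. Apply Theorems 2.2 and 2.3 with an arbitrarily small constant in place of $\eta$. □

*Proof of Theorem 3.1.* Let $\bar\lambda_i=\operatorname{tr}(\Sigma_i)/p$. The variables $x_{i,2l-1}^Tx_{i,2l}/p^{1/2}$ are independent, with mean $p^{1/2}s_i\bar\lambda_i$ and variance $v_i\bar\lambda_i^2+o(1)$. Their fourth moments are bounded, by (A-i) applied to matrices of rank one. Also $\tilde\tau_i=\bar\lambda_i+o_P(1)$. Hence $\hat a_i^2+\phi(\hat v_i)=ps_i^2+\phi(v_i)+o_P(1)$.

Put $z_j=p^{1/2}(\tilde\tau_j-\tau_j)$ and
$$\Lambda_i=\frac{\sum_j\omega_{ij}\{1+(z_j-z_i)^2\}}{\sum_j\omega_{ij}}.$$
Then $E\Lambda_i\le C$. By (A.9) and Jensen's inequality, $c/\Lambda_i\le\hat k_i/k_i\le C\Lambda_i$ with probability tending to one. Thus $\log\hat k_i=\log k_i+O_P(1)$. It follows that $\hat n_i/n_i^*$ and $N_i/n_i^*$ tend to $1+\eta$ in probability, uniformly in $i$.

All $\hat n_j$ are functions of the unrotated pilot samples. They are therefore independent of the orientations and of the second-stage noise. Condition on them, and apply Theorem 2.2 with (A.10). □

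*Proof of Theorem 3.2.* For the upper bound, let $n=\lceil(1+\eta)(\log k)/D\rceil$ with $\eta>0$ fixed. Let $\theta_j(x_0)$ consist of the mean and mean square of $x_0^Tx_{jl}/p^{1/2}$, $l\le n$. Let $\hat\theta_j$ be the same pair for $x_{jl}^Tx_{jl'}/p^{1/2}$, $l\le n/2<l'\le n$. Assign $x_0$ to a class minimizing $\|\theta_j(x_0)-\hat\theta_j\|$. Put $\theta_j=(a_{jj},a_{jj}^2+b_{jj})$, and fix a small $\delta>0$.

For $x\sim\pi_i$ and any $j$, normal tail bounds give
$$|x^T\mu_j/p^{1/2}-a_{ij}|\le\delta,\qquad|x^T\Sigma_jx/p-b_{ij}|\le\delta,\tag{A.11}$$
except with probability $C\exp(-c\delta^2p^{1/2})$. Since $\log k=o(p^{1/2})$, the following hold together with probability tending to one: (A.11) holds for $x_0$ and all $j$; it holds for every training observation and its own class; and every data matrix has operator norm at most $Cp^{1/2}$.

Condition on a first half of sample $j$ with these properties. The products defining $\hat\theta_j$ form a normal vector with about $n^2/4$ entries and a covariance matrix of bounded norm. Their mean and root mean square are $C/n$-Lipschitz functions of a standard normal vector. Gaussian concentration gives $\|\hat\theta_j-\theta_j\|\le C\delta$, except with probability $4\exp(-c\delta^2n^2)=o(1/k)$.

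Now condition on $x_0\in\pi_i$ satisfying (A.11). The variables $x_0^Tx_{jl}/p^{1/2}$ are independent and normal, with mean and variance within $\delta$ of $a_{ij}$ and $b_{ij}$. Thus $\|\theta_i(x_0)-\theta_i\|\le C\delta$ with probability tending to one. On the events above, an error requires $\|\theta_j(x_0)-\theta_j\|\le C'\delta$ for some $j\ne i$. In that case, the log-likelihood ratio of $N(a_{jj},b_{jj})^{\otimes n}$ to the actual conditional law is at least $n(D_{ij}-C''\delta)$. Hence, uniformly on $\Theta(D)$,
$$e(i)\le k\exp\{-n(D-C''\delta)\}+o(1).$$
This tends to zero when $\delta$ is small enough.

For the lower bound, fix a small $\eta>0$. Choose $\Sigma$ with $\operatorname{tr}(\Sigma)=p$, eigenvalues close to one, and $v$ bounded away from one. Then choose $\mu$ with $\|\mu\|^2\le Kp^{1/2}$ so that $\{ps^2+\phi(v)\}/2=(1+\eta/2)D$. This is possible because $0<D<K^2/2$. Rotate this pair by independent Haar matrices.

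For a uniform unit vector $o$, the quantities $o^T\mu/\|\mu\|$ and $o^T\Sigma o-1$ exceed $\delta$ in absolute value with probability at most $Ce^{-c\delta^2p}$. Apply this to the images under $O_j^TO_i$ of $\mu/\|\mu\|$ and of the eigenvectors of $\Sigma$. A union bound gives $a_{ij}\to0$ and $b_{ij}\to1$ in probability, uniformly over $i\ne j$. So the configuration lies in $\Theta(D)$ with probability tending to one.

Corollary 3.1 applies, with a larger $K$ if necessary. It shows that for $n\le(1-\eta)(\log k)/D$ the average error of every classifier tends to one. For large $p$, no such classifier has $\max_ie(i)\le\alpha$ throughout $\Theta(D)$. □
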